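\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\SP}{\mathcal{SP}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\title{One Efficient Rule up to Relabelling:\\ Group and Obvious Strategy-Proofness in Single-Peaked\\ and Other Restricted Housing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In housing markets with single-peaked preferences, many rules besides Top Trading Cycles are Pareto-optimal and strategy-proof. We show that under either of two standard strengthenings of strategy-proofness, these rules agree up to a relabelling of the initial allocations. Consider $n$ agents, $n$ resources, strict preferences, and a Pareto-optimal rule that is either strategy-proof and non-bossy, or obviously strategy-proof. We prove that at every profile, running the rule from a uniformly random initial allocation gives exactly the lottery of random serial dictatorship. This holds on every \emph{augmenting} domain, a class containing the unrestricted domain, the single-dipped domain, and the domain of all orders single-peaked on a given connected graph. On these domains, random serial dictatorship is also the only random rule that is ex post Pareto-optimal, probabilistically monotonic and treats equals equally. For single-peaked preferences on a line, we further determine which allocations can be selected from a fixed initial allocation by individually rational, strategy-proof and non-bossy rules that work by repeatedly giving some agent her best remaining resource, using only such top choices. They are exactly the allocations reachable by swaps in which nobody moves past her best remaining resource.
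\end{abstract}

\section{Introduction}

In a \emph{housing market} \cite{SS}, each agent owns one indivisible resource and must end up with one. When all strict preferences are allowed, the designer has no real choice: Top Trading Cycles (TTC) is the only Pareto-optimal, individually rational and strategy-proof rule \cite{Ma}. Restricting preferences changes this. If they are single-peaked, Bade's Crawler \cite{Bade19} has the same three properties, and so do whole families of other rules.

Beynier, Maudet, Rey and Shams \cite{BMRS} compared TTC and Crawler with \emph{swap dynamics}, in which pairs of agents make mutually improving exchanges. In their experiments the two strategy-proof rules perform about equally well, and swap dynamics do better on both the average and the minimum rank. They also showed that the outcomes of both rules can be reached by swaps. They closed by asking for a characterization of the rules with the three properties, and for insight into which swap dynamics are strategy-proof.

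Behind these questions lies a practical one. A restricted domain removes incentive constraints and so admits new rules. Can any of the new rules do better than TTC? We show that on a large class of domains, the non-bossy and the obviously strategy-proof ones cannot. They produce the same allocations as TTC, the same number of times, and differ only in which initial allocation leads to which outcome.

\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, concerns Pareto-optimal rules on augmenting domains (Definition~\ref{def:aug}), with as many resources as agents. If such a rule is strategy-proof and non-bossy, or obviously strategy-proof, then from a uniformly random initial allocation it coincides with random serial dictatorship (RSD). The proof needs no description of the rules themselves. It also gives an axiomatization of RSD on these domains (Theorem~\ref{thm:rsd}). Two examples show that neither the condition on the domain nor the strengthening of strategy-proofness can simply be dropped.

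We then fix the initial allocation and return to single-peaked preferences on a line. There, every Pareto-optimal strategy-proof rule is determined by how it breaks ties between identical agents (Proposition~\ref{prop:ties}). We also construct a family of strategy-proof swap dynamics. Its outcomes are exactly those of the individually rational, strategy-proof and non-bossy rules that, like TTC and Crawler, are driven by top choices (Theorem~\ref{thm:swaps}). We do not obtain an explicit list of all rules with the three properties.

\paragraph{Outline of the paper.}
Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} gives the definitions. The equivalence theorem is proved in Section~\ref{sec:eq}. Section~\ref{sec:sp} deals with swap dynamics, and Section~\ref{sec:con} lists open questions.

\section{Related works}\label{sec:rel}

Knuth \cite{Knuth} and Abdulkadiro\u{g}lu and S\"onmez \cite{AS} proved that TTC from a random initial allocation is RSD. On the unrestricted domain, Bade \cite{Bade20} extended this to all Pareto-optimal, strategy-proof and non-bossy rules, a class described by Pycia and \"Unver \cite{PU}. Pycia and Troyan \cite{PT} proved the counterpart for obvious strategy-proofness \cite{Li}, and Miyashita, Nakamura and Okamoto \cite{MNO} weakened its hypotheses. These theorems concern rules whose incentive properties hold on the unrestricted domain. They do not apply to Crawler, and they are not inherited by arbitrary subdomains (Example~\ref{ex:domain}).

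The closest work is that of Basteck \cite{Basteck}. He characterizes RSD on the unrestricted domain by ex post efficiency, equal treatment and probabilistic monotonicity, and also allows copies and outside options, which we do not treat. He follows the allocations on which two rules differ while moving an unenvied resource to the bottom of the rankings. Case~2 of our Lemma~\ref{lem:key} adapts this step. In a restricted domain the step is usually unavailable: on a line, only the two extreme resources can be ranked last. Our additions are a decomposition of the market that applies when the step does not, and a reduction of obviously strategy-proof rules to the same lemma.

For single-peaked preferences, Tamura and Hosseini \cite{TH} proved the equivalence with RSD for Crawler. Tamura \cite{T22} showed that Crawler is non-bossy and characterized it; Kurashita \cite{Kur} gives another characterization. Tamura \cite{T23} characterized the Pareto-optimal, individually rational and obviously strategy-proof rules as the crawler-jumper rules, and Liu and Zeng \cite{LZ} study the fairness of such rules. Theorem~\ref{thm:main} applies to all of them. Liu \cite{Liu} and Huang and Tian \cite{HT} built strategy-proof families containing TTC and Crawler by limiting where agents may point. Our window rules use their idea.

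\section{Preliminaries}\label{sec:pre}

\subsection{The model}

There are $n$ agents $1,\dots,n$ and a set $\R=\{1,\dots,n\}$ of resources. An \emph{allocation} $\pi$ is a bijection from agents to resources. A \emph{domain} $D$ is a set of linear orders on $\R$, and a \emph{profile} is a vector $L=\tuple{\succ_1,\dots,\succ_n}\in D^n$. The \emph{envy set} of an order $\succ$ at a resource $r$ is $\{r':r'\succ r\}$. Given $L$ and $\pi$, we write $U_i$ for the envy set of $\succ_i$ at $\pi_i$.

A \emph{rule} $f$ maps each profile to an allocation, with the convention that agent $k$ initially owns resource $k$. To run it from another initial allocation, we let the owner of $k$ play the role of agent $k$. Thus, if $k$ is owned by $\sigma(k)$, the rule returns the allocation $\pi$ such that $f(L\circ\sigma)=\pi\circ\sigma$, where $L\circ\sigma=\tuple{\succ_{\sigma(1)},\dots,\succ_{\sigma(n)}}$.

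In a \emph{serial dictatorship}, the agents take their best remaining resource in a fixed order. RSD draws this order uniformly at random.

\subsection{Preference domains}

A \emph{top segment} of an order is the set of its $k$ best resources, for some $k\ge0$.

\begin{definition}\label{def:aug}
A family $\F$ of subsets of a finite set $\Omega$ is \emph{augmenting} if it contains $\emptyset$ and $\Omega$ and, for all $A,B\in\F$:
\begin{itemize}
\item[(A1)] if $A\cap B\neq\emptyset$, then $A\cup B\in\F$;
\item[(A2)] if $A\subsetneq B$, then $A\cup\{r\}\in\F$ for some $r\in B\setminus A$.
\end{itemize}
The \emph{augmenting domain} $D(\F)$ consists of all orders on $\Omega$ whose top segments belong to $\F$.
\end{definition}

These families are the augmenting systems of Bilbao \cite{Bilbao} that contain the ground set. The following is immediate from the definition.

\begin{observation}\label{obs:chain}
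For every chain of sets in $\F$, some order in $D(\F)$ has all of them as top segments. For $E\in\F$, the family $\F|E=\{A\in\F:A\subseteq E\}$ is augmenting on $E$.
\end{observation}

\begin{example}
The connected vertex sets of a connected graph, with $\emptyset$, form an augmenting family. Its domain consists of the orders \emph{single-peaked on the graph}. A complete graph gives the unrestricted domain, and a cycle gives single-peakedness on a circle. The path $1,2,\dots,n$ gives the usual single-peaked domain, denoted $\SP$. The complements of the intervals of a line also form an augmenting family, which gives the single-dipped domain. So do the upward closed sets of a partial order, which give the domain of its linear extensions.
\end{example}

\subsection{Properties of the rules}

An allocation is \emph{Pareto-optimal} if there is no cycle of agents each preferring the resource of the next. A rule is Pareto-optimal if its outcomes are. It is \emph{individually rational} if no agent ever prefers her initial resource to her final one. It is \emph{strategy-proof} if no agent can gain by reporting another order of the domain. It is \emph{non-bossy} if a change of report that leaves the agent's own resource unchanged leaves the allocation unchanged. Group strategy-proofness implies the last two properties.

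A rule is \emph{monotonic} if its outcome $\pi$ is unchanged whenever an agent $i$ switches to an order whose envy set at $\pi_i$ is contained in $U_i$. The next fact is standard (see \cite{Tak} for the unrestricted domain).

\begin{observation}\label{obs:mon}
On any domain, a strategy-proof and non-bossy rule is monotonic. On $\SP$ the converse holds.
\end{observation}

\begin{proof}
Suppose that $i$ obtains $r$ after such a switch. Strategy-proofness at the old order gives $r\notin U_i$, and at the new order it gives $r\in U_i\cup\{\pi_i\}$. Hence $r=\pi_i$, and non-bossiness applies.

Conversely, let a monotonic rule on $\SP$ return $\pi$, and return $\rho$ after a change of report by $i$, with $\rho_i\succeq_i\pi_i$. Take a single-peaked order that starts at $\rho_i$ and follows the line to $\pi_i$. Its envy set at $\rho_i$ is empty, and its envy set at $\pi_i$ is contained in $U_i$. This report therefore yields both $\rho$ and $\pi$, so $\rho=\pi$.
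\end{proof}

The first argument also shows that under a strategy-proof rule, two orders with the same envy set at $r$ obtain $r$ against exactly the same reports of the others.

A rule is \emph{obviously strategy-proof} \cite{Li} if it is implemented by a finite extensive game in which, at the first point of any deviation, the worst outcome of truthful play is at least as good as the best outcome of deviating. Such a rule is strategy-proof. We use only one further consequence:
\begin{itemize}
\item[(O)] If $f$ is not constant on a product $D_1\times\dots\times D_n\subseteq D^n$, then some $D_i$ has a partition into at least two parts such that $f(L)_i\succeq_i f(L')_i$ for all $L,L'$ in the product with $\succ_i$ and $\succ'_i$ in different parts.
\end{itemize}
Indeed, follow the play common to all profiles of the product until two orders of the moving agent prescribe different actions, and partition her orders by action.

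\section{Equivalence with random serial dictatorship}\label{sec:eq}

\begin{theorem}\label{thm:main}
Let $f$ be a Pareto-optimal rule on an augmenting domain. Assume that $f$ is (a) strategy-proof and non-bossy, or (b) obviously strategy-proof. Then for every profile $L$ and allocation $\pi$, the number of initial allocations from which $f$ returns $\pi$ equals the number of serial dictatorships that return $\pi$.
\end{theorem}

Individual rationality is not required. We first prove a lemma about signed weights on allocations, and then apply it to each case.

\subsection{A uniqueness lemma}

The induction needs slightly more general markets. A \emph{market} $(\Omega,\F,X,N)$ consists of an augmenting family $\F$ on $\Omega$, a set $X\subseteq\Omega$ of available resources, and a set $N$ of at least $|X|$ agents with orders in $D(\F)$. An \emph{assignment} gives the resources of $X$ to distinct agents, and gives $\bot$ (nothing) to all other agents. Envy sets are taken in $\Omega$, and the envy set at $\bot$ is $\Omega$.

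A real function $\delta(L,\pi)$ of a profile and an assignment is \emph{balanced} if:
\begin{itemize}
\item[(B1)] $\sum_\pi\delta(L,\pi)=0$ for every $L$;
\item[(B2)] $\delta(L,\pi)=0$ if there is a cycle of agents each preferring the resource of the next;
\item[(B3)] for fixed $\pi$, $\delta(L,\pi)$ depends on $L$ only through the envy sets $(U_i)_{i\in N}$;
\item[(B4)] $\delta(L,\pi)$ is unchanged when two agents with the same order exchange what they hold.
\end{itemize}

\begin{lemma}\label{lem:key}
Every balanced function is zero.
\end{lemma}

\begin{proof}
We use induction on $|\Omega|+|X|$. If $X=\emptyset$, there is only one assignment and (B1) concludes. Let $X\neq\emptyset$ and suppose that $\delta\neq0$.

Given $(L,\pi)$, the \emph{closure} of a set of resources is its smallest superset that contains $U_j$ whenever it contains $\pi_j$. The closure of a member of $\F$ belongs to $\F$. Indeed, it is obtained by repeatedly adding a top segment $U_j\cup\{\pi_j\}$ that meets the current set, and (A1) applies.

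Among all $L^*,\pi^*$ with $\delta(L^*,\pi^*)\neq0$ and all $z\in X$, choose those for which the closure $E$ of $\{z\}$ is largest. Then $E\in\F$.

\medskip\noindent\emph{Case 1: $E\neq\Omega$.}
Let $N_2$ be the set of agents holding $X\setminus E$ in $\pi^*$, and let $N_1=N\setminus N_2$. Fix a ranking of $\Omega\setminus E$ that can follow the top segment $E$. We restrict attention to profiles $(L_1,L_2)$ in which each agent of $N_1$ reports an order of $D(\F|E)$ followed by this fixed ranking. The orders $L_2$ of the agents of $N_2$ are arbitrary.

The function $\delta$ is not zero on these profiles. In $\pi^*$, an agent $j\in N_1$ either holds $\bot$ or has $U_j\cup\{\pi^*_j\}\subseteq E$. By Observation~\ref{obs:chain}, she can switch to an order of the required form without changing her envy set, and (B3) applies.

Let $\delta(L,\pi)\neq0$ at such a profile. If an agent of $N_1$ held some $r\in X\setminus E$, she would envy all of $E$. The closure of $\{r\}$ would then be larger than $E$, contrary to our choice. Since $|N_2|=|X\setminus E|$, it follows that $\pi$ splits into an assignment $\pi^1$ of $X\cap E$ to $N_1$ and an assignment $\pi^2$ of $X\setminus E$ to $N_2$.

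For fixed $L_2$, the function
\[
(L_1,\pi^1)\longmapsto\sum_{\pi^2}\delta\bigl((L_1,L_2),(\pi^1,\pi^2)\bigr)
\]
therefore satisfies (B1) in the market $(E,\F|E,X\cap E,N_1)$. It inherits (B2)--(B4) term by term, so it is zero by induction. This says that for fixed $(L_1,\pi^1)$, the function
\[
(L_2,\pi^2)\longmapsto\delta\bigl((L_1,L_2),(\pi^1,\pi^2)\bigr)
\]
satisfies (B1) in the market $(\Omega,\F,X\setminus E,N_2)$. It also inherits (B2)--(B4). As $z\in X\cap E$, induction shows that it is zero, a contradiction.

\medskip\noindent\emph{Case 2: $E=\Omega$.}
Let $i$ hold $z$ in $\pi^*$. By (B2), the closure of $U_i$ does not contain $z$, so it equals $\Omega'=\Omega\setminus\{z\}$. Hence $\Omega'\in\F$, and $U_j\cup\{\pi_j^*\}\subseteq\Omega'$ for every other agent $j$ who holds a resource in $\pi^*$. We identify the orders that rank $z$ last with $D(\F|\Omega')$.

We first show that $\delta(L,\cdot)=0$ when everyone ranks $z$ last. For an assignment $\pi'$ of $X\setminus\{z\}$, let $\delta'(L,\pi')$ be the sum of $\delta(L,\pi)$ over the assignments $\pi$ obtained by giving $z$ to an agent who holds $\bot$ in $\pi'$. The holder of $z$ always has envy set $\Omega'$, so $\delta'$ satisfies (B3) in the market $(\Omega',\F|\Omega',X\setminus\{z\},N)$. It inherits the other conditions and is thus zero. By (B3), giving a common order with $z$ last to all agents who hold $\bot$ in $\pi'$ changes no term of the sum. By (B4), the terms are then equal. Each of them is therefore zero.

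Now consider the profiles in which $i$ reports $\succ_i^*$ and all others rank $z$ last. By Observation~\ref{obs:chain} and (B3), $\delta(\cdot,\pi^*)$ is nonzero at one of them. Take any such profile $L$ and any $\pi$ with $\pi_i\ne z$.
\begin{itemize}
\item If $\pi_i=\bot$ or $\pi_i\succ^*_i z$, then $i$ can switch to an order with $z$ last and the same envy set. So $\delta(L,\pi)=0$ by the previous paragraph.
\item Otherwise, $i$ and the holder of $z$ prefer each other's resource. So $\delta(L,\pi)=0$ by (B2).
\end{itemize}
Deleting $i$ and $z$ thus leaves a nonzero balanced function in the market $(\Omega',\F|\Omega',X\setminus\{z\},N\setminus\{i\})$. This contradicts the induction hypothesis.
\end{proof}

For a function $h(L,\pi)$, put $\bar h(L,\pi)=\sum_\sigma h(L\circ\sigma,\pi\circ\sigma)$, where $\sigma$ ranges over the permutations of the agents.

\begin{lemma}\label{lem:sym}
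If $h$ and $h'$ satisfy (B2) and (B3), and $\sum_\pi h(L,\pi)=\sum_\pi h'(L,\pi)$ for all $L$, then $\bar h=\bar h'$.
\end{lemma}

\begin{proof}
The function $\bar h-\bar h'$ satisfies (B1)--(B3) term by term. It is invariant under applying the same permutation to $L$ and $\pi$, which gives (B4).
\end{proof}

We identify a rule $f$, possibly defined only on a set of profiles, with the function equal to $1$ if $f(L)$ is defined and equals $\pi$, and to $0$ otherwise. For a rule defined everywhere, $\bar f(L,\pi)$ counts the initial allocations from which $f$ returns $\pi$.

\subsection{Non-bossy rules and random rules}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The rule $f$ satisfies (B2) by Pareto-optimality and (B3) by Observation~\ref{obs:mon}. So does a serial dictatorship. Apply Lemma~\ref{lem:sym}.
\end{proof}

A \emph{random rule} $\varphi$ gives each allocation a probability $\varphi(L,\pi)$. It is \emph{ex post Pareto-optimal} if it satisfies (B2), and it \emph{treats equals equally} if it satisfies (B4). Following \cite{Basteck}, it is \emph{probabilistically monotonic} if $\varphi(L,\pi)$ does not decrease when every envy set at $\pi$ is replaced by a subset of itself.

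\begin{theorem}\label{thm:rsd}
On an augmenting domain, RSD is the only random rule that is ex post Pareto-optimal, probabilistically monotonic and treats equals equally.
\end{theorem}

\begin{proof}
RSD has these properties, being a symmetric mixture of monotonic Pareto-optimal rules. Probabilistic monotonicity, used in both directions, gives (B3). So the difference between RSD and any such rule is balanced.
\end{proof}

\subsection{Obviously strategy-proof rules}

An obviously strategy-proof rule can violate (B3): once an agent is sure of her resource, the rest of her ranking may steer what happens to the others. We show that this influence can be removed without changing $\bar f$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Step 1: a tree.}
Each node $v$ carries a product $D^v=D^v_1\times\dots\times D^v_n$ and a set of \emph{settled} agents. At the root, $D^v=D^n$ and nobody is settled. A pair $(\succ,r)$ is \emph{attainable} for $j$ at $v$ if $f$ gives $r$ to $j$ at some profile of $D^v$ where she reports $\succ$. An order of $D^v_j$ is \emph{sure of $r$} if $r$ is the only resource attainable with it.

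If some unsettled agent has a sure order, choose one such agent $i$ and call $v$ a \emph{settling node}. It has one child for each sure order of $i$, in which her set is reduced to that order and she is settled. Her other orders, if any, form one more child. If there are unsettled agents but none has a sure order, then $f$ is not constant on $D^v$, and we split $D^v$ according to (O). Every step shrinks a set or settles an agent, so the tree is finite. At a leaf everyone is settled and $D^v$ is a single profile.

\medskip\noindent\emph{Step 2: a closure property.} We claim that the following holds at every node $v$.
\begin{itemize}
\item[(C)] If $j$ is unsettled, $(\succ,r)$ is attainable for $j$, and $\succ'\,\in D$ has the same envy set at $r$ as $\succ$, then $\succ'\,\in D_j^v$.
\end{itemize}
This is clear at the root. Suppose it holds at $v$, and take $j,\succ,r,\succ'$ as in (C) at a child of $v$. Then $\succ'\,\in D^v_j$, and we must show that $v$ does not separate the two orders. Recall that they obtain $r$ against the same reports of the others.

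If $v$ is a settling node for $j$, then $\succ$ is not sure at $v$, since $j$ remains unsettled. So $\succ'$ is not sure either, and both go to the same child. If a split given by (O) separated them, every $r'$ attainable with $\succ'$ at $v$ would satisfy $r\succeq r'$ and $r'\succeq' r$. Equality of the envy sets forces $r'=r$. Then $\succ'$ would be sure and $v$ would be a settling node. This proves (C).

\medskip\noindent\emph{Step 3: modifying the rule.}
Working up from the leaves, we construct rules $g_v$ on $D^v$ such that:
\begin{itemize}
\item[(i)] $g_v$ is Pareto-optimal, and each pair $(\succ_j,g_v(L)_j)$ is attainable for $j$ at $v$;
\item[(ii)] $g_v(L)$ is unchanged when an unsettled agent switches to an order with the same envy set at her resource;
\item[(iii)] $\overline{g_v}=\overline{f|_{D^v}}$.
\end{itemize}
By (i) and (C), a switch as in (ii) stays in $D^v$. At a leaf, take $g_v=f|_{D^v}$. At any other node, the union of the rules of the children satisfies (i) and (iii). It also satisfies (ii), except possibly for the sure orders of the agent $i$ chosen at a settling node. We repair this case.

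Call two sure orders of $i$ \emph{alike} if they are sure of the same resource and have the same envy set at it. Let $c,c'$ be the children for two alike orders. They have the same set $N$ of unsettled agents and the same sets of orders for these agents. They also leave the same set $X$ of resources to $N$. Regard $g_c$ and $g_{c'}$ as functions in the market $(\R,\F,X,N)$, where $D=D(\F)$, equal to zero outside $\prod_{j\in N}D_j^v$. They satisfy (B2) by (i). They satisfy (B3) by (ii) and (C), changing one order at a time. They have the same sum at every profile. By Lemma~\ref{lem:sym}, their sums over the permutations of $N$ coincide.

Hence, if we use the allocations of $g_{c'}$ instead of those of $g_c$ on $D^c$, the sum over the permutations of $N$ is unchanged. Summing over cosets, so is the sum over the permutations of all agents, and (iii) is preserved. Pareto-optimality is preserved because $i$ has the same envy set under both orders. Pairs attainable at a child are attainable at $v$, so (i) still holds.

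Choose one order in each class of alike orders and use its allocations throughout the class. Property (ii) continues to hold where it held before. It now also holds for the sure orders of $i$: a switch as in (ii) leads from an order sure of $r$ to another order sure of $r$, and the two are alike.

\medskip
At the root we obtain a rule $g$ on $D^n$ that satisfies (B2) and (B3), with $\bar g=\bar f$. Lemma~\ref{lem:sym}, applied to $g$ and a serial dictatorship, concludes.
\end{proof}

\subsection{Consequences and limits}

\begin{corollary}\label{cor:welfare}
Let $f$ and $g$ satisfy the hypotheses of Theorem~\ref{thm:main} on the same domain.
\begin{enumerate}
\item For each profile there is a bijection $\beta$ of the initial allocations such that $f$ run from $\pi^0$ and $g$ run from $\beta(\pi^0)$ return the same allocation.
\item If the profile is drawn from a distribution invariant under permuting the agents, the multiset of ranks that agents give to their resources has the same law under $f$ and $g$.
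\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, match the initial allocations that lead to each outcome. For the second, $L\circ\sigma$ has the same law as $L$ for every $\sigma$. We may therefore draw $\sigma$ uniformly and apply the first claim.
\end{proof}

On $\SP$ one may take $g$ to be Crawler. The two cultures used in \cite{BMRS} draw the orders independently from a common distribution. So TTC and Crawler have exactly the same expected average rank and expected minimum rank there. Whatever advantage a swap dynamics has over them in these cultures, it has over every rule covered by Theorem~\ref{thm:main}.

Some condition on the domain is needed, even for single-peaked preferences.

\begin{example}\label{ex:domain}
Let $n=3$ and let $D$ contain only $\alpha:1\succ2\succ3$ and $\gamma:2\succ3\succ1$. Give resource $1$ to the first agent who reports $\alpha$, or to agent $3$ if there is none. Of the other two agents, the one who comes first in the order $2,3,1$ receives resource $2$. This rule is Pareto-optimal, non-bossy and obviously strategy-proof. If exactly one agent reports $\gamma$, she receives resource $2$ in one role out of three. Under RSD she receives it with probability $2/3$.
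\end{example}

Strategy-proofness alone is not sufficient either, even with individual rationality. Recall that Crawler can be run by letting agents leave when they hold their best remaining resource, and letting neighbours among the remaining agents swap when both gain \cite{BMRS}.

\begin{example}\label{ex:bossy}
Take $\SP$ with $n=8$. Consider the profiles where agents $1,2,7,8$ have peaks $1,4,5,8$, agents $3,4$ prefer $2$ to $3$, and agents $5,6$ prefer $7$ to $6$. There Crawler returns $\tuple{1,4,2,3,6,7,5,8}$. Fix distinct orders $\alpha,\alpha'$ with peak $2$ and $\gamma,\gamma'$ with peak $7$. On these profiles only, exchange the resources of agents $3,4$ if agent $6$ reports $\gamma$, and those of agents $5,6$ if agent $3$ reports $\alpha$.

The rule remains Pareto-optimal and individually rational. For agent $3$ or $4$, the change only adds resource $2$ to, or removes it from, the set from which she gets her best choice, and it does so independently of her report. The same holds for agents $5,6$ and resource $7$. So the rule is strategy-proof. Now let the four middle agents have orders $\alpha,\alpha',\gamma,\gamma'$. Exactly four initial allocations meet the conditions above. Crawler returns four different allocations from them, and the new rule only two.
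\end{example}

\section{Strategy-proof swap dynamics}\label{sec:sp}

Theorem~\ref{thm:main} averages over initial allocations. We now fix the one in which agent $i$ owns resource $i$, and work on $\SP$. We often use that a resource lying between two others is preferred to the worse of the two.

\subsection{Tie-breaking determines the rule}

The following statement needs neither non-bossiness nor individual rationality.

\begin{proposition}\label{prop:ties}
Let $f\neq g$ be Pareto-optimal and strategy-proof rules on $\SP$. Then at some profile there are two agents with the same order such that $f$ gives the better resource to one and $g$ gives the better resource to the other.
\end{proposition}

\begin{proof}
Let $\succ^v$ be the order $v,v-1,\dots,1,v+1,\dots,n$. Give it weight $v$, and give all other orders weight $n+1$. Take a profile $L$ of least total weight at which $\pi=f(L)$ and $\rho=g(L)$ differ.

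Under each rule, an agent receives her best resource in her \emph{menu}, the set of resources that she can obtain by some report. Suppose that $\pi_i\ne\rho_i$, so that the two menus of $i$ differ. If their minima differ, then $\succ^1$ yields different resources, and by minimality she reports $\succ^1$. Otherwise, let $v$ be the smallest resource in exactly one menu. Each $\succ^u$ with $u<v$ yields the same resource under both rules, while $\succ^v$ yields $v$ under one and a smaller resource under the other. So she reports $\succ^v$.

Let $w$ be the largest resource with different holders, say $\pi_i=\rho_j=w$. Then $\rho_i<w$ and $\pi_j<w$, so each of $i,j$ reports $\succ^1$ or $\succ^w$. If $i$ reported $\succ^1$ and $j$ reported $\succ^w$, both would gain by swapping in $\pi$. The reverse case is excluded by $\rho$. Thus they report the same order, and the two rules favour different agents.
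\end{proof}

\subsection{Cautious swaps and window rules}

\begin{definition}
A swap between two remaining agents is \emph{cautious} if each moves along the line towards her best remaining resource without passing it. A \emph{cautious sequence} consists of cautious swaps and of exits, in which an agent who holds her best remaining resource leaves with it. It ends when everyone has left.
\end{definition}

Cautious swaps are mutually improving. We produce them with the following fact.

\begin{observation}\label{obs:sort}
Any allocation $\rho$ can be turned into any allocation $\pi$ by swaps in which each agent $i$ moves monotonically from $\rho_i$ to $\pi_i$.
\end{observation}

\begin{proof}
Among the agents not yet at their destination, the leftmost must go right and the rightmost must go left. Hence two consecutive ones must go towards each other. Their destinations are held by agents of this same set, so neither passes her destination when they swap. Repeat.
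\end{proof}

A \emph{window rule} is given by an interval $I(i,h)\ni h$ for each agent $i$ and resource $h$. When $i$ holds $h$, her \emph{window} consists of the remaining resources of $I(i,h)$ and the nearest remaining resource on each side of $h$. She points to her best resource in the window, and each resource points to its holder. While agents remain, a cycle is executed. If it has a single agent, she leaves with her resource. Otherwise its agents take the resources they point to and stay in the market. Taking $I(i,h)=\R$ gives TTC, and taking $I(i,h)=\{h\}$ gives Crawler.

Call a rule \emph{top-driven} if it can be computed in rounds as follows. Each remaining agent names her best remaining resource. One agent, chosen on the basis of all answers so far, then leaves with the resource she named. Such a rule is Pareto-optimal.

\begin{proposition}\label{prop:window}
On $\SP$, every window rule is well defined, top-driven, individually rational, strategy-proof and non-bossy. It can be executed as a cautious sequence.
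\end{proposition}

\begin{proof}
A window is an interval of the remaining resources. So an agent points to her best remaining resource if it is in the window, and otherwise to the end of the window closest to it. In particular, she leaves only with her best remaining resource. Every other cycle improves its agents, so the process ends. By Observation~\ref{obs:sort}, these cycles split into cautious swaps.

Suppose that an agent holds $h$ and points to $r\ge h$, and that a third resource is removed. Any resource that enters her window lies left of $h$, or else $r=h$. In both cases it is worse than $h$, so she still points to $r$. The case $r<h$ is symmetric. Distinct cycles are disjoint, so executing one preserves the others, and the executions commute. As the process terminates, its outcome does not depend on their order. The rule is thus well defined, top-driven and individually rational.

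By Observation~\ref{obs:mon}, it remains to prove monotonicity. Take a run with outcome $\pi$, and let $i$ switch to an order whose envy set at $\pi_i$ is contained in $U_i$. We check that she points to the same resource in each executed cycle that involves her, so that the same run remains valid. At her exit this is clear, because $U_i$ is gone. Suppose that she moves from $h$ to $r$, say with $r>h$. The remaining resources left of $r$ are worse than $r$, and $\pi_i\succeq_i r$, so they are outside $U_i\cup\{\pi_i\}$. Her new best remaining resource is therefore at least $r$. If $r$ is the right end of her window, she still points to it. Otherwise $r$ was her best remaining resource. Then $r=\pi_i$ and $U_i$ is gone, so again she points to $r$.
\end{proof}

\subsection{The outcomes of top-driven rules}

\begin{theorem}\label{thm:swaps}
For a profile $L\in\SP^n$ and an allocation $\pi$, the following are equivalent:
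\begin{enumerate}
\item $\pi$ is reached by a cautious sequence;
\item some window rule returns $\pi$ at $L$;
\item some top-driven, individually rational, strategy-proof and non-bossy rule on $\SP$ returns $\pi$ at $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1\Rightarrow2)$ Whenever the sequence moves $i$ from $h$ to $h'$, let $I(i,h)$ be the interval with these ends. This is consistent, since no agent returns to a resource. Choose the other intervals arbitrarily. The sequence is then a run of the window rule.

$(2\Rightarrow3)$ This is Proposition~\ref{prop:window}.

$(3\Rightarrow1)$ Let $\pi=f(L)$ for such a rule, and let $J_i$ be the interval with ends $i$ and $\pi_i$. Say that $i$ \emph{overshoots} if her peak lies strictly inside $J_i$. By individual rationality, $U_i$ is then a nonempty interval strictly inside $J_i$ and adjacent to $\pi_i$. For any other agent, $U_i\cap J_i=\emptyset$. For an overshooting agent, let $E_i$ be the closure of $U_i$, as in Lemma~\ref{lem:key}.

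Call a sequence of swaps leading to $\pi$ \emph{good} if every agent moves monotonically, and no overshooting agent $i$ enters $U_i\cup\{\pi_i\}$ until all resources of $E_i$ have reached their final holders.

A good sequence gives a cautious one. Let each agent $j$ exit as soon as she holds $\pi_j$ and $U_j$ is gone. Until then, her best remaining resource is in $U_j\cup\{\pi_j\}$. So the only move that could fail to be cautious is the last move of an overshooting agent $i$. By that time the holders of $E_i$ have all left, because $E_i$ is closed and there is no envy cycle. Hence $\pi_i$ is her best remaining resource. For the same reason, everyone has left at the end.

We now show that every outcome of $f$ has a good sequence, by induction on the number of overshooting agents. If there are none, use Observation~\ref{obs:sort}. Otherwise let $E$ be the union of the sets $E_i$. For each agent $i$ with $\pi_i\notin E$, choose a single-peaked order that ranks $J_i$ first, in the same relative order as before. By monotonicity the outcome is still $\pi$. The overshooting agents and their sets $U_i$ and $E_i$ are unchanged, and the other modified agents now have peak $\pi_i$.

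Run the top-driven procedure at this profile. Consider the round in which the last resource envied by an overshooting agent is given away, and let $a$ be an overshooting agent who envies it. An agent leaves only after her envy set is gone. So by the end of this round all holders of $E$ have left, while $a$ has not.

Let $a$ instead rank $U_a$ first, in the same order as before, followed by the resources leading from $U_a$ back to her initial one. Call the new outcome $\rho$. Her answers are unchanged up to and including that round, so the resources of $E$ have the same holders in $\rho$ as in $\pi$. By individual rationality, $\rho_i\in J_i$ for all other agents, and $\rho_a\ne\pi_a$. An overshooting agent with $\rho_i\neq\pi_i$ cannot hold a resource of $U_i\subseteq E$, so she stops before $U_i$. The agents who overshoot in $\rho$ are therefore those who overshoot in $\pi$ and have $\rho_i=\pi_i$, with the same sets $U_i$ and $E_i$. There are fewer of them.

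By induction, a good sequence leads to $\rho$. At that point all of $E$ is with its final holders. Continuing from $\rho$ to $\pi$ by Observation~\ref{obs:sort} gives a good sequence for $\pi$.
\end{proof}

Theorem~\ref{thm:swaps} contains the reachability results of \cite{BMRS} for TTC and Crawler. Those results do not extend to all Pareto-optimal, individually rational and strategy-proof rules.

\begin{example}\label{ex:unreach}
Let $n=4$. Use Crawler, except when agent $1$ prefers $4$ to $2$, agents $2$ and $4$ have peak $3$, and agent $3$ has peak $1$. In that case agents $3$ and $4$ receive their peaks, agent $2$ chooses between $2$ and $4$, and agent $1$ takes the other.

This rule is Pareto-optimal and individually rational. To check strategy-proofness, suppose that the other three agents meet their conditions. Agent $3$ then always receives what Crawler gives her. Agent $4$ receives her best resource in $\{2,3,4\}$, and agent $2$ her best in $\{1,2,4\}$. Agent $1$ receives her best in $\{1,2\}$ or in $\{1,2,4\}$, depending on the report of agent $2$. Now take
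\[
1:\ 4\succ3\succ2\succ1,\qquad 2\text{ and }4:\ 3\succ4\succ2\succ1,\qquad 3:\ 1\succ2\succ3\succ4.
\]
The outcome is $\tuple{2,4,1,3}$. Each improving swap from the initial allocation gives resource $3$ to agent $1$ or agent $2$, who prefers it to her final resource. So no sequence of improving swaps reaches the outcome.
\end{example}

\section{Conclusion}\label{sec:con}

On augmenting domains, all Pareto-optimal rules that are strategy-proof and non-bossy, or obviously strategy-proof, agree up to a profile-dependent relabelling of the initial allocations. Such a domain restriction can make a rule easier to understand or to execute, as Crawler shows. Within these two classes of rules, however, it cannot improve the distribution of ranks when agents are symmetric ex ante.

Three questions remain. We do not know whether ``top-driven'' can be removed from Theorem~\ref{thm:swaps}. Proposition~\ref{prop:ties} reduces the description of all Pareto-optimal strategy-proof rules on $\SP$ to deciding which ways of breaking ties can occur, and we have no independent description of these. Finally, augmenting domains are sufficient for Theorem~\ref{thm:main} and some domains fail it, but the exact boundary is open.

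\end{document}
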